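# The Computational Price of Universal Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-$r$ matrix $X^*\in\mathbb R^{d\times d}$ from measurements $a^\top X^*b$, where $a$ and $b$ are independent and otherwise arbitrary. Without a limit on computation, $O(rd)$ measurements suffice for accurate prediction, even with a constant fraction of outliers. We give evidence that efficient algorithms obey a different law, and we identify it. If a fraction $q$ of the labels carry independent symmetric gross errors, then $\widetilde O(r^2d(1+qr^2))$ measurements suffice in polynomial time. We prove a low-degree lower bound of the same order for $r/q\le d^c$. Under a low-degree hypothesis, the efficient sample complexity therefore grows from $r^2d$ to $r^4d$ as $q$ grows to a small constant. Outliers that depend on the measurement vectors cause a sharper transition. Up to logarithmic factors, they are harmless below the rate $r^{-2}$, while above it the lower bound jumps to $d^{3/2}/\mathrm{poly}(r)$. For one-bit observations the $d^{3/2}$ barrier holds already at rank one.

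## 1 Introduction

A rank-$r$ matrix of order $d$ has about $rd$ degrees of freedom. A central message of the theory of low-rank recovery is that efficient algorithms need about that many observations. Wang, Zhang and Gu (2017) sought a universal form of this message: one fast algorithm with optimal sample complexity for matrix sensing, matrix completion and one-bit matrix completion. Their framework rests on restricted strong convexity and smoothness, which must be verified model by model, using Gaussian measurements or a bound on the spikiness of $X^*$.

Such conditions are not needed statistically, since $O(rd)$ observations from any distribution determine most future measurements. Are they needed computationally? Experience suggests that they might not be. Extra powers of $r$ have repeatedly been removed from the guarantees of efficient methods, and Kelner et al. (2023) complete 99% of the rows and columns of any low-rank matrix from an almost optimal number of random entries.

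We examine this question for *product designs*, where the sensing matrix is $ab^\top$ with $a$ and $b$ independent. This class contains matrix completion, inductive matrix completion and rank-one sensing. We find that universality has a computational price as soon as an inverse-polynomial fraction of the labels is corrupted, and we determine that price up to logarithmic factors.

### 1.1 Our Contributions

The table gives sample sizes for predicting 99% of future measurements, omitting logarithmic factors.

| Observations | Unlimited time | Polynomial time | Low-degree lower bound |
|---|---|---|---|
| Independent outliers, rate $q$ | $rd$ | $r^2d(1+qr^2)$ | $r^2d(1+qr^2)$ |
| Dependent outliers, rate $p\ll r^{-2}$ | $rd$ | $r^2d$ | $r^2d$ |
| Dependent outliers, rate $p\ge256r^{-2}$ | $rd$ | | $d^{3/2}/\mathrm{poly}(r)$ |
| One-bit, rank one | $d$ | | $d^{3/2}$ |

- We construct designs in which every unusually large label that could reveal $X^*$ is imitated by another part of the same matrix. Only a signal of frequency about $r^{-2}$ remains. This yields the lower bounds for outliers. In the first two rows they require $r/q\le d^c$ and $r/p\le d^c$, respectively.
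- We give an algorithm that detects this remaining signal under every product design. It shows that the sample size $r^2d(1+qr^2)$ and the outlier threshold $r^{-2}$ are both attained.
- We show that one-bit observations, the third model of Wang et al. (2017), meet a barrier polynomial in $d$ without any outliers.

Our bounds on low-degree polynomials are unconditional. Their consequences for all polynomial-time algorithms rely on Hypothesis 4.4.

### 1.2 Organization and Notation

Section 2 reviews related work, Section 3 gives the model and the algorithm, and Section 4 states the results. Section 5 proves the main theorems and Section 6 concludes. The appendices contain the remaining proofs.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\mathcal P_k$ for a best rank-$k$ approximation, and $1_A$ for an indicator. For a function $f(a,b)$ and a set $\Omega$, let $\|f\|_\Omega^2=\mathbb E[f^21_\Omega]$. For discrete laws, $\chi^2(\mathsf P\|\mathsf P')=\sum_t(\mathsf P(t)-\mathsf P'(t))^2/\mathsf P'(t)$. The letters $c$ and $C$ denote small and large universal constants.

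## 2 Related Work

### 2.1 Low-Rank Matrix Recovery

Linear dependence on $r$ is known for Gaussian rank-one measurements (Cai and Zhang, 2015), for factorized gradient descent in Gaussian sensing (Stöger and Zhu, 2025), and for incoherent matrix completion by convex and nonconvex methods (Yan et al., 2026; Cai et al., 2026). Heavy-tailed measurements are treated by Huang and Li (2026), outliers by Charisopoulos et al. (2021), and side information by Zhang et al. (2018) and Yang and Ma (2026). These results impose distributional or incoherence conditions.

The work closest to our algorithm is Kelner et al. (2023), which assumes only a rank bound but samples entries uniformly. We borrow two of its ideas: discarding rows and columns with large residuals, and covering the remaining large errors by small sets that appear only in the analysis. Our lower bound indicates that its almost linear dependence on $r$ cannot extend to all product designs with outliers.

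### 2.2 Robust Estimation and Computational Lower Bounds

Our algorithm also uses the outlier removal argument of Dunagan and Vempala (2004), spectral filtering (Diakonikolas et al., 2016), dimension halving (Lai et al., 2016), and singular value projection (Jain et al., 2010). Diakonikolas et al. (2021) solve linear regression with feature-dependent outliers under very general designs, using polynomially many samples.

For lower bounds we use the low-degree method (see Kunisky et al., 2019) and hide a non-Gaussian subspace as in Diakonikolas et al. (2017). The Hermite calculation resembles those of Mao and Wein (2021) and Damian et al. (2024). Gaps of a different origin are known in sparse regression (Buhai et al., 2024) and in regression with corrupted covariates (Adil et al., 2026). Our new ingredient is the hidden distribution in Section 5.1.

## 3 Methodology

We observe $N$ independent copies of $(a,b,y)$, where
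$$y=a^\top X^*b+\xi+\omega .$$

**Condition 3.1** (Product Design). The vectors $a,b$ are independent and lie in the unit ball of $\mathbb R^d$. The matrix $X^*$ has rank at most $r$, and $\|X^*\|_2\le1$.

**Condition 3.2** (Noise). The variable $\xi$ is symmetric and independent of $(a,b,\omega)$, with $\Pr(\xi\neq0)\le q$. The variable $\omega$ satisfies $\Pr(|\omega|>\nu\mid a,b)\le p$. Here $0<\nu<1$ and $p,q\le10^{-3}$.

Thus $q$ is the rate of independent outliers, $p$ is the rate of feature-dependent outliers, and $\nu$ is the level of ordinary noise. The laws of $a,b,\xi,\omega$ are unknown. Since $\nu$ will enter the sample size only through $\log(1/\nu)$, the norm bounds merely fix units.

### 3.1 Filtered Gradient Descent for Low-Rank Matrix Recovery

Under a general design, the second moment of the current error may be carried by rare vectors. The algorithm removes such vectors before each preconditioned gradient step.

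By padding, assume $d\ge4r$. Given $\epsilon,\delta\in(0,1)$, set
$$L=\Big\lceil C\log\frac{2d}{\nu\epsilon\delta}\Big\rceil,\qquad\theta=10^{-5},\qquad\epsilon_1=\frac{\epsilon}{100L^3},\qquad\Gamma=\frac{112L}{\theta\epsilon_1},$$
$$\eta=\frac{\theta^2}{100\,\Gamma rL},\qquad K=\frac{\sqrt\theta}{\eta},\qquad n=\lceil CdLK^2(1+qK^2)\rceil .$$
Each use of $\widehat{\mathbb E}$ is an average over a fresh batch of $n$ samples. For a threshold $\tau$, define
$$\psi(t)=\max\{-\tau,\min\{t,\tau\}\},\qquad\varphi(t)=\tau^2\big(1-e^{-t^2/\tau^2}\big).$$

**Algorithm 1** (Filtered Gradient Descent)

Add an independent uniform element of $\{\pm\sigma\}^d$, where $\sigma=\nu/(3\sqrt d)$, to every $a$ and every $b$. Set $\widetilde X=0$, $A=B=\mathbb R^d$ and $s=4$. While $s\ge1000\nu$, run the following stage.

1. Put $\tau=Ks$, $e=y-a^\top\widetilde Xb$, and $\widehat\mu=\widehat{\mathbb E}[\varphi(e)\mid a\in A,b\in B]-4s^2$. Fix the scores $Z_1=(\varphi(e)-\widehat\mu)1_B(b)$ and $Z_2=(\varphi(e)-\widehat\mu)1_A(a)$.
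2. Starting from $A$, apply $\mathrm{Filter}(\cdot,a,Z_1)$ $L$ times to obtain a set $\bar A$. Obtain $\bar B$ from $B$ likewise, using $b$ and $Z_2$.
3. Let $\Pi\in\mathbb R^{4r\times d}$ have orthonormal rows whose span contains the columns of $\widetilde X$. Starting from $\bar A$, apply $\mathrm{Filter}(\cdot,\Pi a,0)$ $L$ times to obtain $\check A$.
4. Let $(A^+,P)=\mathrm{Filter}(\check A,a,Z_1)$ and $(B^+,Q)=\mathrm{Filter}(\bar B,b,Z_2)$.
5. Compute $G=\widehat{\mathbb E}[\psi(e)1_{A^+}(a)1_{B^+}(b)\,ab^\top]$ and
$$X^+=P^{-1/2}\,\mathcal P_{4r}\big(P^{1/2}\widetilde XQ^{1/2}+P^{-1/2}GQ^{-1/2}\big)\,Q^{-1/2}.$$
6. Replace $(\widetilde X,A,B,s)$ by $(X^+,A^+,B^+,s/2)$.

Output $\widehat X=\widetilde X$.

**Algorithm 2** ($\mathrm{Filter}(A,x,Z)$, for features $x\in\mathbb R^{d_0}$)

1. Set $A'=A$ and $P_0=4I$. For $j=1,\dots,L$, let $P_j=2\widehat{\mathbb E}[xx^\top1_{A'}]+P_{j-1}/8$, and delete from $A'$ all points with $x^\top P_j^{-1}x>d_0/\epsilon_1$.
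2. Set $w=P_L^{-1/2}x$ and $\mathcal V=\mathbb R^{d_0}$, and write $w_{\mathcal V}$ for the projection of $w$ on $\mathcal V$. While $\mathcal V\ne\{0\}$:
   - delete from $A'$ all points with $\|w_{\mathcal V}\|^2>\dim\mathcal V/\epsilon_1$;
   - replace $\mathcal V$ by the span of the top $\lfloor\dim\mathcal V/2\rfloor$ eigenvectors of $\widehat{\mathbb E}[Zw_{\mathcal V}w_{\mathcal V}^\top1_{A'}]$ on $\mathcal V$.
3. Output $A'$ and $P=\widehat{\mathbb E}[xx^\top1_{A'}]+\theta P_L$.

Every set is stored as a list of $O(L^3)$ quadratic inequalities, so the algorithm uses polynomially many arithmetic operations and eigendecompositions.

### 3.2 Applications to Specific Models

Random coordinate vectors $a,b$ give matrix completion with arbitrary row and column frequencies. Feature vectors of an independently drawn user and item give inductive matrix completion. In one-bit sensing, the label $y\in\{\pm1\}$ instead satisfies $\Pr(y=1\mid a,b)=f(a^\top X^*b)$, with $f$ the logistic function.

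## 4 Main Theory

For the lower bounds, $d$ is large and $\nu_d=\exp(-\log^3d)$.

**Definition 4.1.** An *$(r,p,q)$-learner* receives samples satisfying Conditions 3.1 and 3.2 with $\nu=\nu_d$. With probability at least $2/3$ it returns a predictor $\widehat y(a,b)$, not necessarily bilinear, such that $\Pr(|\widehat y-a^\top X^*b|>\sqrt{\nu_d})\le1/100$. Its running time includes evaluating the predictor.

**Definition 4.2.** A *planted model* is specified by a law of $(u,v,y)$, where $u,v\in\mathbb R^m$ are independent. Draw independent uniform $U,V\in\mathbb R^{d\times m}$ with orthonormal columns. Given $U,V$, the law $\mathbb P$ produces $N$ independent samples $(a,b,y)$ with
$$a=\sqrt{1-\nu_d^2}\,a_0+\nu_dg',\qquad a_0=Uu+(I-UU^\top)g,$$
where $g,g'$ are fresh standard Gaussian vectors, and $b$ is formed likewise from $V,v$. Under the null law $\mathbb Q$, the labels have the same distribution, while $a,b$ are standard Gaussian and independent of everything else. Define
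$$\mathrm{Adv}_D=\sup_f\ \mathbb E_{\mathbb P}f\big/\sqrt{\mathbb E_{\mathbb Q}f^2},$$
where $f$ has degree at most $D$ in the features and depends arbitrarily on the labels.

**Definition 4.3.** A planted model is a *witness* for a class of learners if every such learner using $\lfloor N/2\rfloor$ samples yields, with polynomial overhead, a test that accepts with probability at least $1/2$ under $\mathbb P$ and at most $e^{-cN}$ under $\mathbb Q$.

Such a test has advantage $e^{\Omega(N)}$. The low-degree method predicts that efficient tests cannot so greatly outperform polynomials.

**Hypothesis 4.4.** For the planted models of this paper, suppose $\log\mathrm{Adv}_D\le\sqrt D$ for some $D=d^{\Omega(1)}$. Then no polynomial-time test accepts with probability at least $1/2$ under $\mathbb P$ and $e^{-\Omega(d)}$ under $\mathbb Q$.

This is modeled on the quantitative conjecture used by Ding et al. (2025). Low-degree predictions can fail (Zadik et al., 2022; Buhai et al., 2025). The perturbation in Definition 4.2 is included because known lattice attacks on hidden subspaces require exponentially small noise.

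### 4.1 Results for the Generic Setting

We begin with the statistical benchmark, which follows from standard arguments.

**Proposition 4.5.** Under Conditions 3.1 and 3.2, there is an estimator using $O((rd+\log(1/\delta))/\epsilon^2)$ samples such that, with probability at least $1-\delta$, $\Pr(|a^\top(\widehat X-X^*)b|>2\nu)\le\epsilon$.

**Theorem 4.6** (Independent Outliers). Let $0<q\le10^{-3}$, $D\ge1$, and
$$d\le N\le\min\Big\{\frac{c\,r^2d\,(1+qr^2)}{\log^2(r/q)},\ \frac{d^{3/2}}{(rD\log(d)/q)^C}\Big\}.$$
There is a witness for $(r,0,q)$-learners with $\mathrm{Adv}_D^2\le2e^{r^2}$.

**Theorem 4.7** (Dependent Outliers). Let $256/r^2\le p\le10^{-3}$, $D\ge1$, and $d\le N\le d^{3/2}/(rD\log d)^C$. There is a witness for $(r,p,0)$-learners with $\mathrm{Adv}_D^2\le3$.

**Theorem 4.8** (Matching Algorithm). Suppose Conditions 3.1 and 3.2 hold with $p\le c\,\epsilon^2/(r^2L^{10})$. Algorithm 1 uses at most
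$$r^2d\,(1+qr^2)\,(L/\epsilon)^C$$
samples. Its output has rank at most $4r$ and, with probability at least $1-\delta$, satisfies
$$\Pr\big(|a^\top(\widehat X-X^*)b|>3000\,\nu/\sqrt\epsilon\big)\le\epsilon .$$

**Corollary 4.9.** Assume Hypothesis 4.4.

1. If $0<q\le10^{-3}$ and $r/q\le d^c$, the least sample size of a polynomial-time $(r,0,q)$-learner is $r^2d(1+qr^2)$, up to a power of $\log d$.
2. Let $r=d^{o(1)}$. Polynomial-time $(r,p,0)$-learners need only $d^{1+o(1)}$ samples when $p\le r^{-2}\log^{-C}d$. They need $d^{3/2-o(1)}$ samples when $256r^{-2}\le p\le10^{-3}$.

*Proof.* The upper bounds follow from Theorem 4.8. For the lower bounds, take $D=\lceil d^{5c}\rceil$ in Theorem 4.6, and an arbitrarily small power of $d$ in Theorem 4.7. If the range in Theorem 4.6 is empty, the trivial bound $\Omega(d)$ suffices. ∎

**Remark 4.10.** At a fixed outlier rate of one in a thousand, the efficient sample complexity is $\widetilde\Theta(r^4d)$ under Hypothesis 4.4, against $O(rd)$ with unlimited time. Independent outliers are a special case of dependent ones, so Theorem 4.6 also gives the second row of the table.

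### 4.2 Implications for Specific Models

Under a weak nondegeneracy condition, prediction gives recovery of the matrix itself.

**Corollary 4.11** (Sensing and Inductive Completion). In Theorem 4.8, suppose $\Pr(|\langle a,x\rangle|\ge\varsigma)\ge1/2$ for every unit vector $x$, and likewise for $b$. With $\epsilon=1/5$, the output satisfies $\|\widehat X-X^*\|_2\le C\nu/\varsigma^2$ with probability at least $1-\delta$.

Without ordinary noise, $\nu$ may be chosen freely. The sample size is then polylogarithmic in $1/\varsigma$ and in the inverse target error.

**Corollary 4.12** (One-bit Sensing). Consider learners that, for every product design and every rank-one $X^*$ with $\|X^*\|_2\le d^4$, predict the sign of $a^\top X^*b$ with 99% accuracy from one-bit samples, with probability at least $2/3$. For $d\le N\le d^{3/2}/(D\log d)^C$, they have a witness with $\mathrm{Adv}_D^2\le3$.

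## 5 Proof of the Main Theory

### 5.1 Proofs of Theorems 4.6 and 4.7

The following lemma, proved in Section B.1, reduces both theorems to a second-moment calculation.

**Lemma 5.1.** In a planted model with discrete $y$, put $w=(u,v)$. Suppose that $\mathbb Eww^\top=I$, that $\|w\|^2\le\beta$, and that $(-w,y)$ has the law of $(w,y)$. Suppose also that $\Pr(y=t\mid w)\le R\Pr(y=t)$ for all $t$. Define
$$\mathbf C(y)=\mathbb E[ww^\top\mid y]-I,\qquad\mathrm{snr}=\|\mathbb E\,\mathbf C(y)^2\|_2 .$$
If $N\,\mathrm{snr}\le cd$ and $d\le N\le cd^2/\big(m\beta R(m^2+D\log d)\big)^2$, then
$$\mathrm{Adv}_D^2\le2\exp(Cm^2N\,\mathrm{snr}/d).$$

**The ladder.** Fix $J\ge1$ and a power of two $k\ge16$. Set
$$\pi_j=2^{-j-1},\qquad k_j=\min\{2^{j+3},k\},\qquad m=\sum_{j=1}^Jk_j,\qquad\rho=d^{-1/4}.$$
In every application below, $m\rho=o(1)$. Split $\mathbb R^m$ into blocks of sizes $k_1,\dots,k_J$. Let $H_j$ be the symmetric Sylvester–Hadamard matrix of order $k_j$, with entries $\pm1$. We use vectors of the following types.

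- An *ordinary* vector has level $j$ with probability $\pi_j$, and is zero otherwise. At level $j$ it is a uniformly chosen column of $H_j$, with a random sign, placed in block $j$.
- A *heavy* vector of type $\iota=(j,i)$ is drawn in the same way, with $\pi_j$ replaced by $\pi_j/(1-1/k_j)$ and, if $j<J$, with $\pi_{j+1}$ replaced by $0$. Coordinate $i$ of block $j$ is then overwritten by $\pm d$, with an independent sign.

Let $\bar u,\bar v$ be independent. Each has each of the $m$ heavy types with probability $\rho$, and is ordinary otherwise. The clean label is
$$\bar y=\sum_{j=1}^Jd^j\,\bar u_j^\top H_j^{-1}\bar v_j .$$
The matrix $\mathbb E\bar u\bar u^\top$ is diagonal, with entries in $[\rho d^2,\rho d^2+1]$. Let $u,v$ be $\bar u,\bar v$ with coordinates rescaled to unit variance. Then $\|w\|^2\le\beta:=4d^{1/4}$, and $\bar y=u^\top Mv$ for an $m\times m$ matrix with $\|M\|_2\le d^{J+2}$.

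Let $\mathcal Y$ be the set of possible values of $\bar y$, which is symmetric. At most two blocks of $\bar u$ are nonzero. Each block of $\bar u$ or $\bar v$ combines a column of $H_j$ and a coordinate vector, with boundedly many possible coefficients. Since $H_j^{-1}=H_j/k_j$, each block contributes one of boundedly many values. Hence $|\mathcal Y|\le CJ^2$.

Let $\bar{\mathsf P}_0$ be the law of $\bar y$ when both vectors are ordinary. Let $\bar{\mathsf P}_\iota$ be its law when $\bar u$ has type $\iota=(j,i)$ and $\bar v$ is ordinary. If $\bar v$ is a signed column $i'$ at level $l$, then $\bar y=\pm d^l\bar u_{(l,i')}$. It follows that:

- under $\bar{\mathsf P}_0$, the magnitude $d^l$ has probability $\pi_l^2$ for $l\le J$;
- under $\bar{\mathsf P}_\iota$ the same holds, except that $d^{j+1}$ has probability $\pi_j/k_j$.

The remaining mass is at zero. Writing $\mathsf U_l$ for the uniform law on $\pm d^l$, we obtain
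$$\bar{\mathsf P}_\iota-\bar{\mathsf P}_0=\Delta_j(\mathsf U_{j+1}-\delta_0),\qquad\Delta_j=\begin{cases}\pi_j/k_j-\pi_{j+1}^2,&j<J,\\ \pi_J/k_J,&j=J.\end{cases}\tag{5.1}$$
For $j<J$ we have $0\le\Delta_j\le\pi_j/k$, and $\Delta_j=0$ whenever $2^{j+3}\le k$. In the latter case, level $j+1$ imitates the large labels of level $j$ exactly.

We use two choices of parameters, both with $m\le r$.

- The *short ladder* takes $k$ to be the largest power of two at most $r/2$, and $J=\log_2k-3$. Then $\Delta_j=0$ for $j<J$, and $\Delta_J=4/k^2\le64/r^2$.
- The *long ladder* takes $J=\lceil\log_2(r/q)\rceil$, and $k$ to be the largest power of two at most $r/J$. Then $\Delta_J\le q/k$.

The next two lemmas are proved in Sections B.2 and B.3. In both, $y$ is obtained from $\bar y$ by a random rule that depends only on $\bar y$ and the unordered pair of types. We write $\mathsf P_0,\mathsf P_\iota$ for the corresponding laws of $y$.

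**Lemma 5.2.** With $R$ as in Lemma 5.1, $\ \mathrm{snr}\le4\max_\iota\chi^2(\mathsf P_\iota\|\mathsf P_0)+CR^2m^4d^{-1/2}$.

**Lemma 5.3.** Suppose $m\le r$, $J=O(\log d)$, and $y$ has a symmetric law. If $y-\bar y$ is independent symmetric noise that is nonzero with probability at most $q$, the model is a witness for $(r,0,q)$-learners. If $\Pr(y\ne\bar y\mid w)\le p$, it is a witness for $(r,p,0)$-learners.

*Proof of Theorem 4.6.* Use the short ladder if $qr^2\ge1$ and the long ladder otherwise. The hypotheses ensure $k\ge16$.

Let $\mathsf U_{\mathcal Y}$ be uniform on $\mathcal Y$, and put $\mathsf S=(\mathsf U_{J+1}+\mathsf U_{\mathcal Y})/2$. Set $y=\bar y+\xi$, where $\xi$ is independent with law
$$\Xi=(1-q)\sum_{l\ge0}q^l\,\mathsf S^{*l}.$$
This law is symmetric, has mass at least $1-q$ at zero, and satisfies $\Xi\ge q\,\mathsf S*\Xi$. Since $\bar y=0$ with probability at least $1/2$, the law of $y$ is at least $\Xi/2$, and so is $\mathsf P_0$. For $t\in\mathcal Y$ we have $\delta_t*\Xi\le(2|\mathcal Y|/q)\,\Xi$. We may therefore take $R=4|\mathcal Y|/q$.

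For $j<J$, (5.1) and the data processing inequality give
$$\chi^2(\mathsf P_\iota\|\mathsf P_0)\le\Delta_j^2(\pi_{j+1}^{-2}+2).$$
This is zero for the short ladder and at most $C/k^2$ for the long one. For $j=J$, we have $\mathsf P_\iota-\mathsf P_0=\Delta_J(\mathsf U_{J+1}*\Xi-\Xi)$ and $\mathsf P_0\ge\Xi/2\ge(q/4)\,\mathsf U_{J+1}*\Xi$. Hence the divergence is at most $\Delta_J^2(4/q+2)$. For either ladder,
$$\max_\iota\chi^2(\mathsf P_\iota\|\mathsf P_0)\le\frac{C\log^2(r/q)}{r^2(1+qr^2)}.$$
By Lemma 5.2, the two upper bounds on $N$ make $N\,\mathrm{snr}/d$ as small a constant as we wish. Since $\beta^2=16\sqrt d$, the second bound also gives the remaining hypothesis of Lemma 5.1. Thus $\mathrm{Adv}_D^2\le2e^{r^2}$, and Lemma 5.3 completes the proof. ∎

*Proof of Theorem 4.7.* Use the short ladder. Change the label only when $\bar y=0$ and at least one vector is ordinary. For such a pair of types, $\alpha=\Pr(\bar y=0\mid\text{types})\ge1/2$. Make one of two mutually exclusive replacements:

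- with probability $\Delta_J/\alpha$, draw $y$ from $\mathsf U_{\mathcal Y}$;
- with probability $\Delta_J/\alpha$, draw $y$ from $\mathsf U_{J+1}$, omitting this option if either vector has a heavy type $(J,i)$.

The conditional outlier rate is at most $4\Delta_J\le256/r^2$. By (5.1), for every $\iota$,
$$\mathsf P_\iota=\bar{\mathsf P}_0+\Delta_J(\mathsf U_{\mathcal Y}+\mathsf U_{J+1}-2\delta_0)=\mathsf P_0 .$$
Every value in $\mathcal Y$ has probability at least $\Delta_J/(2|\mathcal Y|)$, so $R\le r^{O(1)}$. Lemma 5.2 gives $\mathrm{snr}\le r^{O(1)}d^{-1/2}$. Lemmas 5.1 and 5.3 now apply. ∎

### 5.2 Proof of Theorem 4.8

Until the last step, $a,b$ denote the perturbed vectors. They are independent, have norm at most $2$, and satisfy Condition 3.2 with $2\nu$ in place of $\nu$. Write $\Sigma(A)=\mathbb E[xx^\top1_A]$, where $x$ is $a$, $b$ or $\Pi a$ according to context.

For a unit vector $h$, the Paley–Zygmund inequality applied to the perturbation gives $\Pr(\langle x,h\rangle^2\ge\sigma^2/4)\ge3/16$. With $\lambda=\sigma^2/64$, it follows that
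$$\lambda I\preceq\Sigma(A)\preceq4I\qquad\text{whenever }\Pr(A)\ge7/8.\tag{5.2}$$

For a score $Z$, write $\bar Z(a)=\mathbb E[Z\mid a]$. Call $Z$ *admissible* on $A$ if
$$|Z|\le2\tau^2,\qquad\bar Z\ge0,\qquad\mathbb E[\bar Z1_A]\le7s^2,\qquad\mathbb E[|Z|\mid a]\le\bar Z+2q\tau^2+5s^2 .$$
This property passes to subsets of $A$. The following lemmas, which hold on both sides, are proved in Sections B.4 and B.5.

**Lemma 5.4.** Suppose $\Pr(A)\ge15/16$ and $Z$ is admissible on $A$. With probability at least $1-3Le^{-L}$, the output of Algorithm 2 satisfies $\Pr(A\setminus A')\le2L\epsilon_1$ and
$$\Sigma(A')\preceq P\preceq\Sigma(A')+8\theta\Sigma(A),\qquad\mathbb E[\bar Zxx^\top1_{A'}]\preceq\Gamma s^2P,$$
as well as $x^\top P^{-1}x\le\Gamma d_0$ on $A'$. In particular, $P\preceq2\Sigma(A)$.

**Lemma 5.5.** Let $\Pr(B)\ge15/16$, let $\mathcal W$ be a subspace of dimension at most $5r$, and put $\Lambda=10rL/\eta$. There is $T\subseteq B$ with $\Pr(B\setminus T)\le\eta$ such that $\langle h,b\rangle^2\le\Lambda\,h^\top\Sigma(T)h$ for all $b\in T$ and $h\in\mathcal W$.

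*Proof of Theorem 4.8.* There are at most $L$ stages and $O(L^3)$ batches. Since $K=O(rL^5/\epsilon)$, this gives the sample bound. The concentration estimates below hold together with probability at least $1-\delta$, and we assume that they do. On each side, at most $3L^2$ calls of Algorithm 2 delete total mass at most $0.06\epsilon<1/16$.

Put $E=X^*-\widetilde X$ and $z=a^\top Eb$. We show that every stage begins with
$$\mathbb E\big[\min\{z^2,K^2s^2\}\,1_A(a)1_B(b)\big]\le s^2,\tag{5.3}$$
and changes $\widetilde X$ by at most $4s/\lambda$ in Frobenius norm. The latter keeps $\|\widetilde X\|_F\le32/\lambda$. Initially $|z|\le4$, so (5.3) holds.

**Step 1: The scores are admissible.** Let $\tilde z=z+\omega$, so that $e=\tilde z+\xi$. Since $s\ge1000\nu$ and $p\le\eta^2/8$,
$$\mathbb E[(\psi(\tilde z)-\psi(z))^2\mid a,b]\le4\nu^2+4p\tau^2\le\theta s^2.\tag{5.4}$$
Hence $\mathbb E[\psi(\tilde z)^21_A1_B]\le2s^2$.

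Let $\mu=\mathbb E\varphi(\xi)\le q\tau^2$. We have $0.63\,\psi^2\le\varphi\le\psi^2$ and $|\varphi''|\le2$, so
$$\big|\tfrac12\varphi(\xi+t)+\tfrac12\varphi(\xi-t)-\varphi(\xi)\big|\le\psi(t)^2 .$$
Also $\tfrac12|\psi(\xi+t)-\psi(\xi-t)|\le|\psi(t)|$. Separating the event $\xi=0$ and using symmetry gives
$$\tfrac12\psi(t)^2\le\mathbb E\varphi(t+\xi)-\mu\le\psi(t)^2,\qquad|\mathbb E\psi(t+\xi)-\psi(t)|\le2q|\psi(t)|.\tag{5.5}$$

Given $(a,b)\in A\times B$, the variable $\varphi(e)\in[0,\tau^2]$ thus has mean in $[\mu,\mu+3s^2]$ and variance at most $\tau^2(q\tau^2+3s^2)$. By Bernstein's inequality its mean is estimated to within $s^2$, so $\mu-5s^2\le\widehat\mu\le\mu$. Consequently,
$$\bar Z_1(a)\ge\tfrac12\mathbb E[\psi(\tilde z)^21_B\mid a],\qquad\mathbb E[\varphi(e)1_B\mid a]\le\bar Z_1(a)+q\tau^2,\tag{5.6}$$
and $\mathbb E[\bar Z_11_A]\le7s^2$. As $|\widehat\mu|\le q\tau^2+5s^2$, the score $Z_1$ is admissible. The same holds for $Z_2$.

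**Step 2: Filtering controls the error outside a small corner.** Apply Lemma 5.5 to the row space of $E$ to obtain $T\subseteq B$, and to its column space to obtain $S\subseteq A$. The algorithm does not know these sets. Define
$$F(a)=\mathbb E_b[z^21_T],\qquad F_0=\tau^2/\Lambda=10\Gamma s^2/\theta .$$
For $b\in T$ we have $z^2\le\Lambda F(a)$, and hence $\psi(z)^2\ge z^2\min\{1,F_0/F(a)\}$. Together with (5.4) and (5.6), this gives
$$\min\{F(a),F_0\}\le\mathbb E_b[\psi(z)^21_T]\le4\bar Z_1(a)+2\theta s^2.\tag{5.7}$$

Let $A=A_0\supseteq\dots\supseteq A_L=\bar A$ be the sets in line 2, and let $\Phi_j=\mathbb E[F1_{A_j}]$. The function $F$ is a positive semidefinite quadratic form. We may therefore multiply (5.7) by $F$ and use Lemma 5.4:
$$\mathbb E[F\,1_{F>F_0}1_{A_{j+1}}]\le\frac{10\Gamma s^2}{F_0}\Phi_j=\theta\Phi_j .$$
By (5.3) and (5.7), also $\mathbb E[F1_{F\le F_0}1_A]\le s^2$. Thus $\Phi_{j+1}\le s^2+\theta\Phi_j$. Since $\Phi_0\le C/\lambda^2$, both $\Phi_{L-1}$ and $\Phi_L$ are at most $2s^2$.

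For $b\in T$, the inequality $|z|>\tau$ forces $F(a)>F_0$. Moreover, $\eta F_0\le\theta s^2$. We conclude that
$$\|z\|^2_{\bar A\times T}\le2s^2,\qquad\|z-\psi(z)\|^2_{\bar A\times T}\le2\theta s^2,\qquad\|z\|^2_{(\bar A\setminus S)\times T}\le3\theta s^2.\tag{5.8}$$
The same bounds hold with the two sides exchanged.

**Step 3: A low-rank target near the iterate.** The error may still be huge when $a\notin S$ and $b\notin T$. We remove the component responsible for this from $X^*$.

Let $\mathcal U_0$ be the row space of $\Pi$. We claim that one of the sets produced in line 3, call it $A^\circ$, has the following property: there is no $2r$-dimensional subspace of $\mathcal U_0$ on which $\Sigma(A^\circ)\preceq2\Sigma(A^\circ\setminus S)$.

To see this, consider one call, with input $A'$, output $A''$ and $x=\Pi a$. Lemma 5.4 gives
$$\operatorname{tr}\big(\Sigma(A')^{-1}\Sigma(A''\setminus S)\big)\le8\Gamma r\eta\le r/4 .$$
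If $A''$ lacks the property, the $2r$ smallest eigenvalues of $\Sigma(A')^{-1}\Sigma(A'')$ sum to at most $r/2$. The others are at most one, so the determinant of this matrix is at most $2^{-4r}$. By (5.2), this cannot happen in all $L$ calls. The claim follows.

Choose a basis $(u_i)$ of $\mathcal U_0+\operatorname{col}(X^*)$ that is orthonormal for $\Sigma(A^\circ)$ and diagonalizes $\Sigma(A^\circ\cap S)$, with diagonal entries $\alpha_i\in[0,1]$. By the claim, at most $3r$ of the $\alpha_i$ are below $1/2$. Similarly choose a basis $(v_j)$ of $\mathbb R^d$ for $\bar B$ and $\bar B\cap T$, with entries $\alpha_j'$.

Expand $E=\sum E_{ij}u_iv_j^\top$, and let $E_H$ collect the terms with $\alpha_i<1/2$ and $\alpha'_j<1/2$. Define
$$X'=X^*-E_H,\qquad E'=X'-\widetilde X,\qquad z'=a^\top E'b .$$
Then $X'$ has rank at most $4r$.

Let $\Omega=A^\circ\times\bar B$, with corner $\Omega_0=(A^\circ\setminus S)\times(\bar B\setminus T)$. By independence, the functions $\langle a,u_i\rangle\langle b,v_j\rangle$ are orthogonal on each of the four blocks into which $S$ and $T$ divide $\Omega$. Their squared norms are:

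- $\alpha_i\alpha'_j$ on the block inside $S\times T$;
- $m_{ij}=(1-\alpha_i)\alpha'_j+\alpha_i(1-\alpha'_j)$ on the two mixed blocks together;
- $(1-\alpha_i)(1-\alpha'_j)$ on the corner.

By (5.8), $\sum E_{ij}^2m_{ij}\le6\theta s^2$. The terms of $E_H$ satisfy $\alpha_i\alpha'_j\le m_{ij}$, and all other terms satisfy $(1-\alpha_i)(1-\alpha'_j)\le m_{ij}$. Therefore
$$\|z-z'\|^2_{\Omega\setminus\Omega_0}\le12\theta s^2,\qquad\|z'\|^2_{\Omega_0}\le6\theta s^2,\qquad\|z'\|_\Omega^2\le3s^2.\tag{5.9}$$

On the corner, $\|\psi(z)\|^2_{\Omega_0}\le\tau^2\eta^2=\theta s^2$. Combining this with (5.8) and (5.9) gives $\|\psi(z)-z'\|_\Omega^2\le46\theta s^2$. Let $\bar\psi=\mathbb E[\psi(e)\mid a,b]$. By (5.4) and (5.5), $\|\bar\psi-\psi(z)\|_\Omega\le2\sqrt\theta s$. Hence
$$\|\bar\psi-z'\|_\Omega\le9\sqrt\theta\,s.\tag{5.10}$$

**Step 4: The gradient step.** Change coordinates so that $P=Q=I$. Put $\Sigma_1=\Sigma(A^+)$ and $\Sigma_2=\Sigma(B^+)$. Lemma 5.4 gives
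$$0\preceq I-\Sigma_1\preceq8\theta\Sigma(A^\circ),\qquad I\preceq2\Sigma(A^\circ),$$
and the same for $\Sigma_2$ and $\bar B$. By (5.9), $\|E'\|_F^2\le12s^2$, and both $\|(I-\Sigma_1)E'\|_F^2$ and $\|E'(I-\Sigma_2)\|_F^2$ are at most $48\theta s^2$. Thus $\|E'-\Sigma_1E'\Sigma_2\|_F\le14\sqrt\theta s$.

Next,
$$\mathbb EG-\Sigma_1E'\Sigma_2=\mathbb E[(\bar\psi-z')1_{A^+}1_{B^+}ab^\top].$$
Every matrix $Y$ satisfies $\|a^\top Yb\|_{A^+\times B^+}\le\|Y\|_F$. By Cauchy–Schwarz and (5.10), the displayed matrix has Frobenius norm at most $9\sqrt\theta s$. Therefore $\|\mathbb EG-E'\|_F\le23\sqrt\theta s$.

The summands of $G$ have norm at most $\tau\Gamma d$. By $\psi^2\le2\varphi$, (5.6) and Lemma 5.4, their variance parameter is at most $2\Gamma d(\Gamma s^2+q\tau^2)$. Lemma C.1 gives
$$\|G-\mathbb EG\|_2\le C\Gamma s/K\le\sqrt\theta s/\sqrt{8r}.$$
Since $X^+$ is at least as close to $\widetilde X+G$ as $X'$ is, we have $\|X^+-X'\|_F^2\le2\langle X^+-X',G-E'\rangle$. The matrix $X^+-X'$ has rank at most $8r$, so
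$$\|X^+-X'\|_F\le48\sqrt\theta\,s .$$

The new error is $z^+=(z-z')+a^\top(X'-X^+)b$. On $(A^+\times B^+)\setminus\Omega_0$, its norm is at most $52\sqrt\theta s$. The corner contributes at most $\tau^2\eta^2=\theta s^2$ to the clipped second moment. Since $(52^2+1)\theta<1/4$, (5.3) holds with $s/2$. Also $\|X^+-\widetilde X\|_F\le4s$, which becomes $4s/\lambda$ in the original coordinates. This closes the induction.

**Step 5: Conclusion.** At termination $s<1000\nu$. Since $K\ge3/\sqrt\epsilon$, (5.3) and Markov's inequality give
$$\Pr(|z|>3s/\sqrt\epsilon)\le0.12\epsilon+\epsilon/9<\epsilon/4 .$$
The error at an unperturbed pair is the average of the four errors obtained by adding or subtracting the two perturbations. Each of these has the law of $z$, so a union bound proves the theorem. ∎

## 6 Conclusions

Under a low-degree hypothesis, we determined the efficient sample complexity of low-rank recovery over all product designs with independent outliers, and located the rate at which dependent outliers make nearly linear sample size impossible. Both answers come from the same signal of frequency $r^{-2}$. We have not determined whether $\widetilde O(rd)$ samples suffice efficiently when there are no outliers, or whether the exponent $3/2$ is attained.

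## A Proofs for the Benchmark and the Specific Models

*Proof of Proposition 4.5.* For $X,X'$ of rank at most $r$, let
$$f_{X,X'}=1_{|a^\top(X-X')b|>2\nu}\big(1_{|y-a^\top X'b|\le\nu}-1_{|y-a^\top Xb|\le\nu}\big).$$
Choose $\widehat X$ to minimize the supremum over $X'$ of the sample mean of $f_{X,X'}$. These functions are defined by boundedly many quadratic inequalities in $4rd$ parameters. Their level sets therefore have VC dimension $O(rd)$ (Goldberg and Jerrum, 1995), and with probability $1-\delta$ all sample means are accurate to $\epsilon/4$.

When the first indicator is one, the other two cannot both be one. Since $p+q\le1/4$, we get $\mathbb Ef_{X^*,X'}\le0$ and $\mathbb Ef_{X,X^*}\ge\frac12\Pr(|a^\top(X-X^*)b|>2\nu)$. Comparing $\widehat X$ with $X^*$ proves the claim. ∎

*Proof of Corollary 4.11.* Let $E=\widehat X-X^*$. Applying the assumption to a top right singular vector gives $\|Eb\|\ge\varsigma\|E\|_2$ with probability at least $1/2$. By independence, $|a^\top Eb|\ge\varsigma^2\|E\|_2$ with probability at least $1/4>\epsilon$. Now apply Theorem 4.8. ∎

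*Proof of Corollary 4.12.* Take $m=1$. Let $\bar u,\bar v$ be independent and symmetric, with magnitude $d$ with probability $\rho=d^{-1/4}$ and magnitude $1$ otherwise. Normalize them to $u,v$, and let $\Pr(y=1\mid u,v)=f(\bar u\bar v)$.

The label is uniform and independent of $(|u|,|v|)$. Hence $R=2$ and $\mathbf C(y)$ has zero diagonal. Its other entries have magnitude at most $2(\mathbb E|u|)^2\le8\rho$. Lemma 5.1 with $\beta=4d^{1/4}$ gives the bound on the advantage.

Truncate and rescale the features as in Section B.3. Since $f$ is Lipschitz and $\nu_d=d^{-\omega(1)}$, the sample is within $o(1)$ in total variation of a valid one-bit sample. A successful sign predictor has $\mathbb E[y\widehat y]\ge0.98\tanh(1/2)-o(1)$, whereas this mean is zero under $\mathbb Q$. Thresholding the held-out average at $1/5$ gives the required test. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.1

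Let $\mathbf h_t(x)=(t!)^{-1/2}\mathbb E_g(x+\mathrm ig)^{\otimes t}$ be the normalized Hermite tensor, and put $\mathbf c_t(y)=\mathbb E[\mathbf h_t(w)\mid y]$. With $W=\operatorname{diag}(U,V)$,
$$\mathbb E[\mathbf h_t(a,b)\mid W,y]=(1-\nu_d^2)^{t/2}\,W^{\otimes t}\mathbf c_t(y).$$
Let $O=W^\top W'$ for an independent copy $W'$, and set $\kappa_t=\mathbb E_y\langle\mathbf c_t(y),O^{\otimes t}\mathbf c_t(y)\rangle$. Parseval's identity, applied for each vector of labels, gives
$$\mathrm{Adv}_D^2\le\mathbb E_O\sum_{t_1+\dots+t_N\le D}\ \prod_{i=1}^N|\kappa_{t_i}|.\tag{B.1}$$

Here $\kappa_0=1$, and the odd terms vanish by symmetry. Put $\zeta=\|O\|_F^2$. Then
$$|\kappa_2|=\tfrac12|\mathbb E\langle\mathbf CO,O\mathbf C\rangle|\le\mathrm{snr}\cdot\zeta .$$
For even $t\ge2$, we have $\mathbb E\|w\|^t\le2m\beta^{t/2-1}$, $\mathbb E\|g\|^t\le(2m)^{t/2}\sqrt{t!}$, and $\beta\ge2m$. These imply $\mathbb E\|\mathbf h_t(w)\|\le4m(2\beta)^{t/2-1}$. Conditioning on $y$ increases this expectation by a factor of at most $R$, so
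$$|\kappa_t|\le16m^2R^2(2\beta)^{t-2}\|O\|_2^t.\tag{B.2}$$

Let $Y$ have independent standard Gaussian entries in the two diagonal blocks. Lemma C.2 gives, for a universal $c_0>0$,
$$\mathbb Ee^{c_0d\zeta}=\mathbb Ee^{\sqrt{2c_0d}\,\langle Y,O\rangle}\le\mathbb Ee^{\|Y\|_F^2/4}=2^{m^2}.\tag{B.3}$$

Set $\zeta_0=(m^2+4D\log d)/(c_0d)$. The hypotheses give $4\beta^2\zeta_0\le1/2$. For $\zeta\le\zeta_0$, (B.2) then yields
$$\sum_{t\ge4}|\kappa_t|\le128(m\beta R\zeta_0)^2\le\frac1{4N}.$$
On this event the sum in (B.1) is at most $\exp(1/4+N\,\mathrm{snr}\,\zeta)$. By (B.3) and Jensen's inequality, its expectation is at most $e^{1/4}\exp(m^2N\,\mathrm{snr}/(c_0d))$.

The event $\zeta>\zeta_0$ has probability at most $d^{-4D}$. Since $\|O\|_2\le1$, we always have $|\kappa_t|\le d^t$, so the sum is at most $(N+1)^Dd^D\le d^{3D}$. This event contributes at most $1/d$. ∎

### B.2 Proof of Lemma 5.2

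Let $\ell_t=\Pr(y=t\mid w)/\Pr(y=t)\in[0,R]$, so that $\mathbf C(t)=\mathbb E[(ww^\top-I)\ell_t]$. Form $w^0$ by setting each overwritten coordinate of $w$ to $\pm\rho^{-1/2}$, keeping its sign, and setting all other coordinates to zero. Then $\|w-w^0\|\le C\sqrt m/(d\sqrt\rho)$. Replacing $w$ by $w^0$ therefore changes $\mathbf C(t)$ by at most $CRm\rho$ in norm.

After this replacement, the off-diagonal blocks receive contributions only when both vectors are heavy. Their norm is at most $R(m\rho)^2/\rho=Rm^2\rho$. The diagonal blocks are diagonal, with entries $\mathbb E[\ell_t\mid\text{type }\iota]-\mathbb E\ell_t$. Conditioning each unspecified vector to be ordinary changes such an entry by at most $3Rm\rho$.

Thus $\mathbf C(t)=\mathbf C_0(t)+\mathbf C_1(t)$, where $\|\mathbf C_1(t)\|_2\le CRm^2\rho$ and $\mathbf C_0(t)$ is diagonal with entries $(\mathsf P_\iota(t)-\mathsf P_0(t))/\Pr(y=t)$. The claim follows from $\Pr(y=t)\ge\mathsf P_0(t)/2$ and $\mathbf C^2\preceq2\mathbf C_0^2+2\mathbf C_1^2$. ∎

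### B.3 Proof of Lemma 5.3

Condition on $\|a_0\|,\|g'\|\le2\sqrt d$, and do the same on the other side. This preserves independence and changes the sample law by $o(1)$ in total variation. Divide the features by $d$ and the labels by $d^2\|M\|_2$, and set $X^*=UMV^\top/\|M\|_2$. The perturbation in Definition 4.2 changes the rescaled measurement by at most $24\nu_d/d\le\nu_d$. Given $U,V$, Conditions 3.1 and 3.2 therefore hold.

Run the learner on half of the sample. In the original units, its accuracy is at most $\sqrt{\nu_d}\,d^{J+4}=o(1)$. On the other half, average the statistic $\operatorname{sign}(y\widehat y)\,1_{|y|=d}$, and accept if the average exceeds $1/60$.

Under $\mathbb P$, the statistic equals $1_{|\bar y|=d}$ unless the label is corrupted or the prediction is inaccurate. If the learner succeeds, its mean is at least
$$1/16-2(10^{-2}+10^{-3})-o(1)>1/30 .$$
Under $\mathbb Q$, it has mean zero given the training half. Hoeffding's inequality gives both requirements of Definition 4.3. ∎

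### B.4 Proof of Lemma 5.4

In round $j$ of line 1, the current set $A'$ satisfies $x^\top P_{j-1}^{-1}x\le d_0/\epsilon_1$ and $\Sigma(A')\preceq P_{j-1}$. By Lemma C.1, the error in estimating $\Sigma(A')$ lies between $\pm P_{j-1}/16$. Hence
$$\Sigma(A')\preceq P_j\preceq2\Sigma(A)+P_{j-1}/4 .$$
Markov's inequality shows that the round deletes mass at most $\epsilon_1$. By (5.2), $P_L\preceq5\Sigma(A)$.

Line 2 has at most $L$ rounds, each again deleting mass at most $\epsilon_1$. Put $\gamma=7s^2/\epsilon_1$. After a deletion, $M=\mathbb E[\bar Zw_{\mathcal V}w_{\mathcal V}^\top1_{A'}]$ is positive semidefinite, with trace at most $\gamma\dim\mathcal V$.

Conjugate the summands of its estimate $\widehat M$ by $(M+\gamma I)^{-1/2}$. By admissibility, they have norm at most $K^2d$ and variance parameter at most $K^2d(2+qK^2)$. Lemma C.1 gives
$$-\tfrac12(M+\gamma I)\preceq\widehat M-M\preceq\tfrac12(M+\gamma I).$$
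The eigenvalue of $M$ of index $\lfloor\dim\mathcal V/2\rfloor+1$ is at most $2\gamma$, so that of $\widehat M$ is at most $3.5\gamma$. On the part of $\mathcal V$ that is dropped, the quadratic form of $M\preceq2\widehat M+\gamma I$ is therefore at most $8\gamma$. Later deletions preserve this bound because $\bar Z\ge0$.

The dropped parts form an orthogonal decomposition of $\mathbb R^{d_0}$ into at most $L$ subspaces. By Cauchy–Schwarz, the final set satisfies $\mathbb E[\bar Zxx^\top1_{A'}]\preceq8L\gamma P_L$.

In line 3, Lemma C.1 bounds the estimation error by $\pm\theta P_L/2$. Thus
$$\Sigma(A')+\tfrac\theta2P_L\preceq P\preceq\Sigma(A')+\tfrac{3\theta}2P_L,$$
and all the claims follow. ∎

### B.5 Proof of Lemma 5.5

We follow Dunagan and Vempala (2004). Let $x$ be the projection of $b$ on $\mathcal W$. Starting from $T_0=B$, set $\Sigma_j=\mathbb E[xx^\top1_{T_j}]$ and $T_{j+1}=\{b\in T_j:x^\top\Sigma_j^{-1}x\le\Lambda/2\}$. Each step removes mass $p_j\le\eta/L$, and
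$$\log\det\Sigma_j-\log\det\Sigma_{j+1}\ge\operatorname{tr}\big(\Sigma_j^{-1}(\Sigma_j-\Sigma_{j+1})\big)\ge p_j\Lambda/2 .$$
While (5.2) applies, the total decrease is at most $5r\log(4/\lambda)\le5rL/2$, so the removed mass is at most $\eta/2$. One more step leaves mass at least $7/8$. By induction, (5.2) applies throughout.

Some step must therefore decrease the log determinant by at most $\log2$. For that step $\Sigma_{j+1}\succeq\Sigma_j/2$, and $T=T_{j+1}$ has the required property. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Tropp, 2012). Let $Y_1,\dots,Y_n$ be independent copies of a matrix $Y$ with dimensions at most $d$. Suppose $\|Y\|_2\le b_0$, and that $\|\mathbb EYY^\top\|_2$ and $\|\mathbb EY^\top Y\|_2$ are at most $v_0$, the variance parameter. For $L\ge\log(2d)$, with probability at least $1-e^{-L}$,
$$\Big\|\frac1n\sum_iY_i-\mathbb EY\Big\|_2\le C\big(\sqrt{v_0L/n}+b_0L/n\big).$$

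**Lemma C.2** (see Meckes, 2019, Chapter 5). If $O$ is Haar distributed on $SO(d)$, $d\ge3$, then $\mathbb Ee^{\langle Y,O\rangle}\le e^{C\|Y\|_F^2/d}$ for every fixed matrix $Y$.
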